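# WHY DO CORRELATED ROWS SHRINK THE EFFECTIVE SAMPLE SIZE?

Claude

*Autonomous unpublished manuscript*

The sample covariance matrix of $m$ correlated normal rows has the same mean and covariance as one based on a smaller number $\tilde m$ of independent rows. This is the effective sample size theorem of Efron (2009), who derived it from the formula for normal fourth moments. We give a short proof that needs neither that formula nor a substitute for it. The difference between two independent copies of the estimator is a symmetrized product of two independent matrices, so its covariance is found by multiplying second moments. The theorem is obtained in full, singular cases included.

**1. Introduction.** The problem is to find the accuracy of the sample covariance matrix between the columns of an $m\times n$ normal matrix $X$ whose rows are dependent. The main theorem of Efron (2009), Theorem 2 there, gives an exact answer. The usual Wishart covariance formula still holds if $m$ is replaced by

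$$(1.1)\qquad \tilde m=\frac{m}{1+(m-1)\alpha^2},$$

where $\alpha$ is the root mean square correlation between distinct rows. The loss can be severe. Efron's cardiovascular microarray example has $m=20{,}426$ genes and an estimated $\alpha$ of $0.241$, which leaves $\tilde m=17.2$.

A sample covariance is quadratic in the data, so its variance involves products of four dependent variables. Evaluating their expectations is the one substantial step in the theorem, and the original proof quotes Isserlis' (1918) formula for it. The proof below removes that step by a matrix version of

$$(1.2)\qquad y^2-z^2=(y+z)(y-z).$$

Let $y$ and $z$ be independent copies of a centered normal variable. The two *terms* on the left are independent, so their variances add. The two *factors* on the right are independent and centered, so their variances multiply. Equating the results gives $\operatorname{var}(y^2)$ in terms of $\operatorname{var}(y)$.

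This device is borrowed from Gaussian decoupling. Levina and Vershynin [(2012), Lemma 3.2] use it to bound the norm of the error in a sample covariance matrix, noting antecedents in Ledoux and Talagrand (1991), and Soloveychik (2014) extends their argument to correlated observations. Those papers introduce the second copy through Jensen's inequality and arrive at upper bounds. For covariances the second copy costs exactly a factor of 2, and the same identity then proves Efron's theorem outright. Only this application is offered as new, and a calculation so elementary may have been noticed before in other settings.

Section 2 states and proves the theorem. Section 3 compares the argument with earlier ones, and Section 4 contains supplementary remarks, including one on Efron's nonparametric Theorem 1.

**2. Normal theory.** Let $X$ be an $m\times n$ matrix, $m\ge2$, whose entries are jointly normal with mean 0 and

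$$(2.1)\qquad E\{X_{ij}X_{i'l}\}=\Sigma_{ii'}\Delta_{jl}.$$

Here $\Sigma$ and $\Delta$ are nonnegative definite, possibly singular, and every $\Sigma_{ii}$ is positive. Write $\boldsymbol\sigma=\operatorname{diag}(\Sigma_{ii}^{1/2})$. The row correlation matrix $R$ and the *total correlation* $\alpha$ are given by

$$(2.2)\qquad R=\boldsymbol\sigma^{-1}\Sigma\boldsymbol\sigma^{-1},\qquad \alpha^2=\sum_{i<i'}R_{ii'}^2\Big/\binom m2 .$$

Since $R_{ii}=1$, definition (1.1) says that

$$(2.3)\qquad q\equiv\sum_{i,i'}R_{ii'}^2=m+m(m-1)\alpha^2=m^2/\tilde m .$$

THEOREM [Efron (2009), Theorem 2]. *In the normal model (2.1), the estimator $\widetilde\Delta=X'\boldsymbol\sigma^{-2}X/m$ has expectation $\Delta$, and for all $j,k,l,h$,*

$$(2.4)\qquad \operatorname{cov}(\widetilde\Delta_{jk},\widetilde\Delta_{lh})=(\Delta_{jl}\Delta_{kh}+\Delta_{jh}\Delta_{kl})/\tilde m .$$

Independent rows have $\tilde m=m$, so the Wishart covariance formula is part of what will be proved. Apart from finiteness of moments, we use a single property of the normal distribution: uncorrelated jointly normal vectors are independent. Remark 4.1 verifies the needed instance directly.

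PROOF OF THE THEOREM. Let $Y=\boldsymbol\sigma^{-1}X$, so that $m\widetilde\Delta=Y'Y$ and

$$(2.5)\qquad E\{Y_{ij}Y_{i'l}\}=R_{ii'}\Delta_{jl}.$$

Setting $i'=i$ and averaging over $i$ gives $E\{\widetilde\Delta\}=\Delta$.

Take an independent copy $Z$ of $Y$, and put $U=(Y+Z)/\sqrt2$ and $V=(Y-Z)/\sqrt2$. Each of $U$ and $V$ has second moments (2.5). They are jointly normal and uncorrelated, hence independent. Multiplying out shows that

$$(2.6)\qquad Y'Y-Z'Z=C+C',\qquad\text{where } C=U'V,$$

and the independence of $U$ and $V$ gives

$$(2.7)\qquad E\{C_{jk}C_{lh}\}=\sum_{i,i'}E\{U_{ij}U_{i'l}\}\,E\{V_{ik}V_{i'h}\}=q\,\Delta_{jl}\Delta_{kh}.$$

The left side of (2.6) is the difference of two independent copies of $m\widetilde\Delta$, so it has mean 0 and twice the covariance of $m\widetilde\Delta$. Therefore

$$(2.8)\qquad\begin{aligned}2m^2\operatorname{cov}(\widetilde\Delta_{jk},\widetilde\Delta_{lh})&=E\{(C_{jk}+C_{kj})(C_{lh}+C_{hl})\}\\&=2q\,(\Delta_{jl}\Delta_{kh}+\Delta_{jh}\Delta_{kl}),\end{aligned}$$

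which is (2.4), by (2.3). $\square$

Line (2.7) answers the question of the title. An entry of $C$ is a sum of $m$ products $U_{ij}V_{ik}$. The products from rows $i$ and $i'$ have correlation $R_{ii'}^2$, one factor coming from $U$ and the other from $V$. Positive and negative row correlations therefore cannot cancel, and (1.1) is the ordinary effective sample size for an average of $m$ terms with mean pairwise correlation $\alpha^2$.

The moments of Efron's normal-theory test statistics $w'\widetilde\Delta w$ and $\operatorname{tr}(B\widetilde\Delta)$ follow at once.

COROLLARY. *For any symmetric $n\times n$ matrix $B$,*

$$(2.9)\qquad E\{\operatorname{tr}(B\widetilde\Delta)\}=\operatorname{tr}(B\Delta),\qquad \operatorname{var}\{\operatorname{tr}(B\widetilde\Delta)\}=2\operatorname{tr}(B\Delta B\Delta)/\tilde m .$$

PROOF. The mean follows by linearity. For the variance, multiply (2.4) by $B_{jk}B_{lh}$ and sum over the four indices. Each of the two products contributes $\operatorname{tr}(B\Delta B\Delta)/\tilde m$. $\square$

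The choices $B=ww'$ and $\Delta=I$ give, respectively, (4.20) and (5.18) of Efron (2009).

**3. Other proofs.** Suppose that all the rows of $Y$ equal one vector $y\sim\mathcal N_n(0,\Delta)$. Then $\alpha=1$, $\tilde m=1$ and $\widetilde\Delta=yy'$, and (2.4) reads

$$(3.1)\qquad E\{y_jy_ky_ly_h\}=\Delta_{jk}\Delta_{lh}+\Delta_{jl}\Delta_{kh}+\Delta_{jh}\Delta_{kl}.$$

This is Isserlis' formula. It is thus itself a case of the theorem, and the standard arguments work by reducing the general case to it or to its univariate form.

Efron expands $\widetilde\Delta_{jk}\widetilde\Delta_{lh}$, separates the terms with $i=i'$ from the rest, applies (3.1) to both groups, and subtracts the product of the means. The two groups can be merged, after which the reduction takes only a line or two. That still leaves (3.1) to be proved. The usual methods are fourfold differentiation of the moment generating function and Gaussian integration by parts. One can also compute the univariate fourth moment and then either polarize a quartic form [Thomas (2014)] or classify isotropic tensors [Munthe-Kaas, Verdier and Vilmart (2025)].

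A second standard route diagonalizes $R$. With $\lambda_i$ its eigenvalues, $Y'Y$ is distributed as $\sum_i\lambda_i y_iy_i'$ for independent $\mathcal N_n(0,\Delta)$ vectors $y_i$. This accounts for the factor $q=\sum_i\lambda_i^2$, but the covariance of $y_iy_i'$ is again (3.1).

A third route specializes general results on normal quadratic forms or matrix moments, such as those of Magnus and Neudecker (1979), Neudecker and Wansbeek (1987) and von Rosen (1988). Its most direct self-contained version writes $\operatorname{tr}(B\widetilde\Delta)$ as a quadratic form in standard normal variables and diagonalizes it. One then computes the variance of $\chi_1^2$, evaluates the trace of a Kronecker product, and polarizes in $B$.

Each of these proofs has two stages, a reduction and an evaluation of normal fourth moments. Section 2 has one stage, of about the length of the reduction alone. It takes no derivative, evaluates no integral, diagonalizes no matrix and distinguishes no cases. Even the value 3 for the standard normal fourth moment is a consequence, through (3.1), rather than an ingredient.

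**4. Remarks.** The following points are not needed for the proof in Section 2.

REMARK 4.1 (Independence of sum and difference). Write $Y=L(\xi)$ and $Z=L(\eta)$, where $L$ is a linear map, of any rank, and the coordinates of $\xi$ and $\eta$ are independent standard normals. The density of a pair $(\xi_a,\eta_a)$ depends only on $\xi_a^2+\eta_a^2$, so it is preserved by the orthogonal map

$$(4.1)\qquad (\xi_a,\eta_a)\mapsto(\xi_a+\eta_a,\ \xi_a-\eta_a)/\sqrt2 .$$

Applying (4.1) to every pair, and then applying $L$, shows that $(U,V)$ has the same distribution as $(Y,Z)$. No moment calculation is concealed in this step.

REMARK 4.2 (The role of normality). The covariance assumption (2.1) alone does not imply (2.4). If $X$ is a single column of $m$ independent fair signs, then (2.1) holds with $\Sigma=I$ and $\Delta=1$. But $\widetilde\Delta$ is identically 1, whereas (2.4) would give it variance $2/m$.

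REMARK 4.3 (Nonzero means). Suppose that $Y$ is normal with the same covariances as before and with mean matrix $M$, so that $E\{\widetilde\Delta\}=\Delta+M'M/m$. Then $U$ and $V$ remain independent, with means $\sqrt2M$ and 0. Setting $G=M'RM$, the right side of (2.7) becomes $(q\Delta_{jl}+2G_{jl})\Delta_{kh}$. Step (2.8) now adds

$$(4.2)\qquad (G_{jl}\Delta_{kh}+G_{jh}\Delta_{kl}+G_{kl}\Delta_{jh}+G_{kh}\Delta_{jl})/m^2$$

to the right side of (2.4). For $R=I$ this recovers the noncentral Wishart covariance [Magnus and Neudecker (1979)].

REMARK 4.4 (Row and column correlations). Theorem 1 of Efron (2009) concerns a fixed matrix $X$ whose rows and columns all sum to 0. It states that the entries of $X'X/m$ and those of $XX'/n$ both have empirical mean 0 and empirical variance $\sum_k e_k^2/(mn)^2$, where the $e_k$ are the eigenvalues of $X'X$.

The factorization in (2.7) gives this result too. The means vanish because $X1_n=0$ and $X'1_m=0$. Let $u$ and $v$ be rows of $X$ drawn independently and uniformly, written as column vectors, so that $E\{uu'\}=X'X/m$. Then

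$$(4.3)\qquad E\{(u'v/n)^2\}=\frac1{n^2}\sum_{j,l}E\{u_ju_l\}E\{v_jv_l\}=\frac1{n^2}\sum_{j,l}(X'X/m)_{jl}^2 .$$

The left side is the mean square of the entries of $XX'/n$. The right side is that of $X'X/m$, and it equals $\operatorname{tr}\{(X'X)^2\}/(mn)^2=\sum_ke_k^2/(mn)^2$. Efron's trace proof of this fact is equally short, but (4.3) shows that his two theorems rest on the same calculation.
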